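# A Short Proof of the Convergence of Greedy, Optimal and Nearest Costs in Random Bipartite Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a random bipartite matching problem (RBMP), $m$ demand vertices are assigned to distinct members of a set of $n\ge m$ supply vertices. Shen, Zhai and Ouyang showed that, for independent power-law edge costs, the expected greedy, refined, optimal and nearest matching costs agree as $m/n\to0$, and they gave an explicit error bound. This paper derives their result from the fact that $(1-t/j)_+^j$ increases to $e^{-t}$. Monotonicity gives the error bound, and the limit gives the asymptotic cost. The proof takes a few lines, is valid for every finite $m$ and $n$, and improves the bound. A separate argument establishes the convergence for random points on a sphere or in a ball, where those authors inferred it heuristically.

## 1. Introduction

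### 1.1. Background

A ride-hailing operator who matches customers to idle vehicles needs to know the average pickup distance. If vehicles are plentiful, customers seldom compete for the same one. Optimal dispatch should then cost about as much as sending each customer the nearest vehicle. The convergence property of Shen, Zhai and Ouyang (2024) makes this expectation quantitative. It is the main theoretical result of their paper, and it underlies their explanation of the Cobb–Douglas matching function.

### 1.2. Random Bipartite Matching Problem

Shen et al. consider three models:

- (i) RBMP-I, with independent and identically distributed (i.i.d.) edge costs;
- (ii) RBMP-S, with distances between random points on a sphere;
- (iii) RBMP-B, with distances between random points in a ball.

Their theorem concerns RBMP-I under a power law. It consists of an ordering of four expected costs (their Proposition 3), a bound on the gap between the largest and the smallest (Lemma 5), and the resulting convergence (Proposition 4). Their formulas for the other two models are proposed as approximations.

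### 1.3. Contribution

We prove all three parts of the theorem using the inequality of arithmetic and geometric means (AM–GM) and the monotone convergence theorem. No result of Shen et al. is assumed. The resulting bound on the greedy cost is the best possible in terms of $m/n$ and the exponent of the power law.

Section 2 reviews earlier arguments. **Section 3 contains the entire proof.** Section 4, which that proof does not need, extends the convergence to RBMP-S and RBMP-B. Section 5 concludes. Appendix A shows that the error bound and the convergence also cover the approximate formula that Shen et al. use for the refined cost.

## 2. Literature Review

Mézard and Parisi (1985, 1988) studied the balanced problem by the replica method. For exponential costs, Linusson and Wästlund (2004) and Nair et al. (2005) proved exact formulas for the expected optimum. Much lighter tools suffice when $n\gg m$.

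The closest earlier method is that of Kurtzberg (1962), who analyzed greedy assignment for square matrices with uniform costs. Each greedy step takes a minimum of costs that have not yet been examined, so the expected total is a sum of expected minima. Mordant and Segers (2021), Lifshits and Tadevosian (2022) and, for rectangular matrices, Moskalenko (2025) used this observation for maximum assignments with light-tailed unbounded weights. We borrow it too, and for uniform costs our calculation is essentially Kurtzberg's.

Shen et al. (2024) instead condition on the rank of the neighbor to which a vertex is matched. They approximate its negative hypergeometric law by a geometric law, control gamma ratios by an inequality of Kershaw (1983), and bound the resulting double sum through polylogarithms. Their approximations are made for large $n$. We know of no other published proof of their theorem.

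One could shorten their proof by taking Kurtzberg's sum, evaluating its terms as beta integrals, comparing the resulting gamma ratios, and applying Stirling's formula. Lemma 1 below replaces these last three steps with one, and never evaluates the terms. It uses the classical limit that connects Euler's product and integral for the gamma function. Monotonicity results of this kind for order statistics go back at least to Barlow and Proschan (1966).

In the spatial setting, Daganzo (1978) gave the planar formula for one demand vertex. Akbarpour et al. (2021) and Balkanski et al. (2022) analyzed greedy matching on a line with excess supply, and Yang and Yu (2026) treated balanced problems in higher dimensions. These studies of greedy matching estimate its cost up to constant or logarithmic factors. Section 4 identifies the leading constant as $m/n\to0$.

## 3. RBMP-I

### 3.1. Problem Definition

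Let $U$ and $V$ be the demand and supply sets, with $|U|=m$, $|V|=n$ and $1\le m\le n$. The edge costs are i.i.d. with distribution function

$$F(x)=(x/R)^D,\qquad 0\le x\le R,$$

where $R>0$ and $D\ge1$. The exponent $D$ need not be an integer. A matching is an injection from $U$ to $V$. We compare the cost per demand vertex of three matchings.

- (i) The *optimal* cost $C^*(m,n)$ is the minimum over all matchings.
- (ii) The *greedy* cost $\bar C(m,n)$ results when the demand vertices, in an order independent of the costs, each take their cheapest free supply vertex.
- (iii) The *refined* cost $\hat C(m,n)$ results from applying swaps to the greedy matching, none of which increases the total cost. Any such rule is allowed, including that of Shen et al.

Let $\mu_j$ be the expected minimum of $j$ independent edge costs. The expected *nearest* cost is $\mathbb E[\bar C(1,n)]=\mu_n$.

### 3.2. Nearest Matching Cost

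**Lemma 1.** *The sequence $j^{1/D}\mu_j$ is nondecreasing and tends to $R\,\Gamma(1+1/D)$.*

**Proof.** Write $z_+=\max(z,0)$. Integrating the tail of the minimum and substituting $x=Ryj^{-1/D}$ gives

$$j^{1/D}\mu_j=j^{1/D}\int_0^R\bigl(1-(x/R)^D\bigr)^j\,dx=R\int_0^\infty\Bigl(1-\frac{y^D}{j}\Bigr)_+^j\,dy .$$

For $0\le t<j$, AM–GM applied to the number $1$ and $j$ copies of $1-t/j$ gives $(1-\frac tj)^j\le(1-\frac t{j+1})^{j+1}$. The last integrand therefore increases with $j$ to $e^{-y^D}$. By monotone convergence, its integral increases to $\int_0^\infty e^{-y^D}dy=\Gamma(1+1/D)$. ∎

### 3.3. Main Results

For $0<\rho\le1$, put

$$h_D(\rho)=\frac1\rho\int_0^\rho(1-t)^{-1/D}\,dt .$$

In particular, $h_1(\rho)=-\rho^{-1}\ln(1-\rho)$, which is read as $+\infty$ at $\rho=1$.

**Proposition 1.** *For all $1\le m\le n$,*

$$\mu_n\le\mathbb E[C^*]\le\mathbb E[\hat C]\le\mathbb E[\bar C]\le h_D(m/n)\,\mu_n .\tag{1}$$

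*Consequently,*

$$\frac{\mathbb E[\bar C(m,n)]-\mathbb E[\bar C(1,n)]}{\mathbb E[\bar C(1,n)]}\le\frac{-\frac nm\ln\left(1-\frac mn\right)-1}{\Gamma(1+1/D)} ,\tag{2}$$

*and, as $m/n\to0$, each of the expected greedy, refined, optimal and nearest costs equals*

$$(1+o(1))\,R\,\Gamma(1+1/D)\,n^{-1/D}.\tag{3}$$

**Proof.** In any matching, each demand vertex pays at least the cost of its cheapest edge. This gives the first inequality in (1), and the next two hold by definition.

After $i$ greedy steps, $n-i$ supply vertices are free. Which ones are free is independent of the next demand vertex's edge costs, so that vertex pays $\mu_{n-i}$ on average. By Lemma 1,

$$\mathbb E[\bar C]=\frac1m\sum_{i=0}^{m-1}\mu_{n-i}\le\frac{\mu_n}{m}\sum_{i=0}^{m-1}\Bigl(1-\frac in\Bigr)^{-1/D}\le h_D(m/n)\,\mu_n .\tag{4}$$

The last step bounds a left Riemann sum of an increasing function by its integral. This proves (1).

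Inequality (2) follows because $1\le h_D\le h_1$ and $\Gamma(1+1/D)\le1$. The latter holds since $\Gamma$ is convex and $\Gamma(1)=\Gamma(2)=1$.

Finally, if $m/n\to0$, then $h_D(m/n)\to1$ and $n\to\infty$. So (1) and Lemma 1 give (3). ∎

This completes the proof of the theorem of Shen et al. They write the nearest cost in (3) without the factor $1+o(1)$. That equality has to be read asymptotically, since $\mu_n=R/(n+1)$ when $D=1$.

The factor $h_D$ in (1) cannot be lowered. If $n\to\infty$ with $m/n\to\rho\in(0,1)$, then Lemma 1 and the convergence of Riemann sums make both inequalities in (4) asymptotic equalities. For $D=2$ we have $h_2(\rho)=2/(1+\sqrt{1-\rho})$. At $n=2m$, this bounds the relative gap by $17.2\%$, compared with $43.6\%$ from (2). At $n=m$, where (2) is vacuous, (1) gives the factor $D/(D-1)$ for every $D>1$.

## 4. RBMP-S and RBMP-B

Distances between random points are dependent, so the equality in (4) is no longer available. We replace it by a deterministic estimate.

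### 4.1. Problem Definition

Let $D$ be a positive integer. Let $\Omega$ be either the unit-area $D$-dimensional sphere with great-circle distance, or the unit-volume $L^p$ ball in $\mathbb R^D$ with $L^p$ distance, $p\ge1$. Denote the distance by $d$ and the diameter by $\Delta$. All $m+n$ vertices are independent and uniform in $\Omega$, and edge costs are distances. The matching costs are defined as in Section 3.1.

Let $F_w(r)$ be the volume of $\{v\in\Omega:d(w,v)\le r\}$. It is continuous in $r$, so ties have probability zero. For almost every $w$,

$$F_w(r)\sim(r/R)^D\qquad(r\to0),\tag{5}$$

where $R$ now denotes the radius of the unit-volume $L^p$ ball in $\mathbb R^D$, with $p=2$ in the case of the sphere. Also,

$$F_w(\lambda r)\le\lambda^DF_w(r)\qquad(\lambda\ge1).\tag{6}$$

For the ball, (6) follows by contracting toward $w$, which maps the convex set $\Omega$ into itself. For the sphere, the area of a cap of angle $\theta\le\pi$ is proportional to $\int_0^\theta\sin^{D-1}t\,dt$, and $\sin\lambda t\le\lambda\sin t$ whenever $0\le\lambda t\le\pi$. Taking $\lambda=\Delta/r$ in (6) gives

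$$r\le\Delta\,F_w(r)^{1/D}\qquad(0\le r\le\Delta).\tag{7}$$

### 4.2. Greedy Matching Distance

For $w\in U$, let $r_k(w)$ be the distance to its $k$-th nearest supply vertex. Let $Z_k(w)$ count the other demand vertices within distance $4r_k(w)$ of $w$. Let $g(w)$ be the distance from $w$ to its greedy match.

The next lemma says that greedy matching loses only where demand is crowded. Its proof selects a point by maximizing a function with a distance penalty, a device familiar from Ekeland (1974).

**Lemma 2.** *If $n\ge2$ and there are no ties, then*

$$\sum_{u\in U}g(u)\le\sum_{w\in U}\left[r_1(w)+\sum_{k=2}^n k\,r_k(w)\binom{Z_k(w)}{k-1}\right].\tag{8}$$

**Proof.** Charge the cost $g(u)$ to a vertex $w\in U$ that maximizes $2g(w)-d(u,w)$. Comparison with the candidate $u$ itself shows that $g(u)\le g(w)$ and $d(u,w)\le2g(w)$.

Fix a vertex $w$ that receives a charge, say from $u$, and let $k$ satisfy $g(w)=r_k(w)$. Dropping the argument $w$, its total charge is at most $(1+Z_k)r_k$. If $k=1$, this is at most $r_1+2r_2Z_2$, which is covered by the bracket in (8).

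Suppose $k\ge2$. The $k-1$ nearest supply vertices of $w$ were taken by other demand vertices. If $w'$ is one of these demand vertices, then

$$d(w,w')\le g(w)+g(w'),\qquad 2g(w')\le2g(w)+d(w,w').$$

The first is the triangle inequality through the match of $w'$. The second follows from the maximality of $w$ and from $d(u,w')-d(u,w)\le d(w,w')$. Together they give $d(w,w')\le4g(w)$, so $Z_k\ge k-1$.

It follows that $1+Z_k\le k\binom{Z_k}{k-1}$. Indeed, equality holds when $Z_k=k-1$, and otherwise the binomial coefficient is at least $Z_k$. The charge is again covered by the bracket. ∎

### 4.3. Matching Distance Formula

**Proposition 2.** *In RBMP-S and RBMP-B, if $q=4^{D+1}m/n\le1/2$, then*

$$0\le\mathbb E[\bar C(m,n)]-\mathbb E[\bar C(1,n)]\le22\,q\,\Delta\,n^{-1/D}.\tag{9}$$

*As $m/n\to0$, the expected greedy, refined, optimal and nearest costs all satisfy* (3).

**Proof.** The four expected costs are ordered as in (1), for the same reasons. This gives the lower bound in (9).

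Fix a demand vertex $w$ and $2\le k\le n$, and put $T=nF_w(r_k)$. Then $T/n$ is the $k$-th smallest of $n$ independent uniform variables on $[0,1]$, so it has the $\mathrm{Beta}(k,n-k+1)$ law. Hence

$$\mathbb E[T^k]=n^k\prod_{l=0}^{k-1}\frac{k+l}{n+1+l}\le\frac{(2k-1)!}{(k-1)!}.$$

The right side is at least $1$, so by Jensen's inequality it also bounds $\mathbb E[T^{k-1+1/D}]$.

Given $w$ and $V$, the count $Z_k$ is binomial with $m-1$ trials. By (6), its success probability is at most $4^DT/n$. The conditional mean of $\binom{Z_k}{k-1}$ is therefore at most $(qT/4)^{k-1}/(k-1)!$. By (7), $r_k\le\Delta(T/n)^{1/D}$. Combining these bounds,

$$\mathbb E\left[k\,r_k\binom{Z_k}{k-1}\right]\le\Delta n^{-1/D}\,k^2\binom{2k-1}{k}\Bigl(\frac q4\Bigr)^{k-1}\le\Delta n^{-1/D}\,k^2q^{k-1}.$$

Since $\sum_{k\ge2}k^2q^{k-1}\le q\sum_{k\ge2}k^22^{2-k}=22q$, taking expectations in (8) and dividing by $m$ proves (9).

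For the nearest cost,

$$n^{1/D}\,\mathbb E[\bar C(1,n)]=\int_\Omega\int_0^\infty\bigl(1-F_w(yn^{-1/D})\bigr)^n\,dy\,dw .$$

By (5), the integrand tends to $e^{-(y/R)^D}$ almost everywhere. It vanishes for $y\ge\Delta n^{1/D}$, and by (7) it is at most $e^{-(y/\Delta)^D}$ elsewhere. Dominated convergence gives the limit $R\,\Gamma(1+1/D)$. Together with (9), this proves (3). ∎

## 5. Conclusion

The convergence theorem for RBMP-I follows from the classical description of greedy matching and one monotone limit, which supplies both the error bound and the asymptotic constant.

The convergence also survives spatial correlation and boundary effects. In a Euclidean disk of unit area, for example, the expected optimal pickup distance is $(1+o(1))/(2\sqrt n)$ whenever $m/n\to0$, even if $m$ is unbounded. This is the estimate from which Shen et al. obtain their Cobb–Douglas parameters. The constants in (9) are generous, and reducing them is a natural next step. We make no claim about the accuracy of their approximate formulas for nearly balanced spatial problems.

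## Appendix A. The Approximate Formula for the Refined Cost

Proposition 1 concerns the actual cost after swapping. Shen et al. also estimate this cost by a formula derived under an independence assumption, and they use one symbol for both quantities. We check that the error bound and the convergence hold for the formula as well.

In RBMP-I, let $e_k$ be the expected $k$-th smallest of $n$ costs, so that $\mu_n=e_1\le\dots\le e_n$. Their formula is

$$\hat E=\frac1m\sum_{i=1}^m\sum_{k=1}^i\frac{\binom{n-k}{i-k}}{\binom n{i-1}}\sum_{l=1}^k e_l\,s(k,l\mid i)\prod_{l'<l}\bigl[1-s(k,l'\mid i)\bigr].\tag{10}$$

Here $s(k,k\mid i)=1$ and, for $l<k$,

$$s(k,l\mid i)=\frac1{i-1}\sum_{a=1}^{i-1}\sum_{b=a+1}^m\frac{\binom{n-b}{m-b}}{\binom{n-a}{m-a-1}}\,\pi_{a,b,l,k}.$$

The number $\pi_{a,b,l,k}$ is the probability that the spacing between ranks $a$ and $b$ in one sample is at most the spacing between ranks $l$ and $k$ in an independent sample. It may also be replaced by a normal approximation.

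**Lemma 3.** *For any values $\pi_{a,b,l,k}\in[0,1]$, we have $\mu_n\le\hat E\le\mathbb E[\bar C]$. Hence $(\hat E-\mu_n)/\mu_n$ obeys the bound in* (2), *and $\hat E$ satisfies* (3).

**Proof.** The hockey-stick identity gives $\sum_{b=a+1}^m\binom{n-b}{m-b}=\binom{n-a}{m-a-1}$, so $0\le s\le1$. Since $s(k,k\mid i)=1$, the nonnegative weights in the innermost sum of (10) telescope to $1$. That sum therefore lies between $e_1$ and $e_k$.

At greedy step $i$, the ranks of the free supply vertices form a uniformly random $(n-i+1)$-subset of $\{1,\dots,n\}$, independent of the sorted costs of the current demand vertex. Its least element equals $k$ with probability $\binom{n-k}{i-k}/\binom n{i-1}$. Replacing the innermost sum of (10) by $e_k$ thus gives $\mathbb E[\bar C]$, and replacing it by $e_1$ gives $\mu_n$. ∎

The comparison with the optimum in (1) does require the actual refined cost. For $m=n=2$ and $D=R=1$, we have $s(2,1\mid2)=\frac12$, so $\hat E=\frac78\cdot\frac13+\frac18\cdot\frac23=\frac38$. The optimal total cost is the smaller of two independent sums of two uniform variables. Therefore

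$$\mathbb E[C^*]=\frac12\int_0^1\Bigl[\bigl(1-\tfrac{t^2}2\bigr)^2+\bigl(\tfrac{t^2}2\bigr)^2\Bigr]dt=\frac{23}{60}>\hat E .$$
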